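# The Price of Domain Invariance for Single-Channel Convolutional Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cheng, Sapiro and Qiu model a domain shift by deforming the filters of a single-channel generative CNN by an amount $\varepsilon$. They show that domain-specific dictionary atoms align features up to an error $O(\varepsilon)$. We ask how far this can be improved when both feature extractors are designed freely.

Let $\varepsilon$ be small, and let the generator have a standard nonlinear activation, a generic first filter, and a second filter that is not a point mass. We prove that Lipschitz extractors with a finite receptive field that agree on every latent produce constant features, even if both generators are invertible. For a fixed receptive field, non-expansive extractors that keep a fixed contrast have worst-case error $\Omega(\varepsilon)$. For ReLU generators with a nonpositive first bias, the same holds with an unlimited receptive field. For leaky ReLU generators whose filters have finitely many taps and a dominant center, stacking layers does help: $\Theta(\log(1/t))$ layers are necessary and sufficient for error $t\le\varepsilon^2$, and three atoms per layer suffice.

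## 1 Introduction

Networks trained on one visual domain often perform poorly on another. A common remedy is to learn features that take the same value on two renderings of the same content. Some methods impose this on one shared network [2], and others give each domain its own parameters [3]. Constant features are perfectly invariant, so the question in either case is how much invariance is compatible with features that still respond to content.

Wang, Cheng, Sapiro and Qiu [1] give a model in which this question is precise. Source and target images come from a common latent through two CNNs whose filters differ by spatial deformations of size $\varepsilon$. Applying the same deformations to the atoms of a given feature network aligns its outputs up to $O(\varepsilon)$. Their theorem takes the source feature network as given, whereas their method trains both branches. One might therefore expect well-chosen branches to do much better. For linear generators, they can indeed be exactly invariant without losing information.

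In this paper, we show that one nonlinearity between two generic convolutions removes this possibility. Our lower bounds hold for each generator satisfying explicit conditions, rather than for one built for the purpose. They allow extractors of any architecture that know the shift exactly.

For single-channel generators, small $\varepsilon$, and a generic first filter, our contributions are the following.

- **Exact invariance forces collapse.** Suppose the activation is a standard nonlinearity and the second filter is not a point mass. Then local Lipschitz extractors that agree on all latents give constant features. With receptive field, Lipschitz constant and contrast fixed, the order $\varepsilon$ in [1] cannot be improved (Theorem 1).
- **For ReLU, a larger receptive field does not change this order.** If the first bias is nonpositive, the lower bound also holds for extractors that see the whole plane (Theorem 2).
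- **For leaky ReLU, stacking helps exponentially, and no faster.** If the first filter has finitely many taps, the error at receptive radius $R$ and fixed contrast is at least $\varepsilon e^{-O(R)}$. If all filters have a dominant center, atom branching attains error $e^{-\Omega(R)}$ (Theorems 1 and 3).

## 2 Domain-invariant Features under Filter Deformation

Let $B_r$ be the closed disk of radius $r$ about the origin. A *filter* is a finite real signed measure on $\mathbb R^2$ with compact support, and $\|w\|_1$ is its total variation. This includes the integrable filters of [1] and filters with finitely many taps, such as $3\times3$ stencils. For a displacement field $\tau$ and $\rho=I-\tau$, define $D_\tau w$ by

$$\int\phi\,d(D_\tau w)=\int\phi(\rho^{-1}(z))\,|\det\nabla\rho^{-1}(z)|\,dw(z).\tag{1}$$

For integrable $w$, this is the transform $w\circ\rho$ of [1].

Latents range over $C_c^\infty(\mathbb R^2)$. For each domain $d\in\{s,t\}$, the generator is $G_dh=x^{(L)}$, where

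$$x^{(0)}=h,\qquad x^{(l)}=\sigma\big(x^{(l-1)}*w_d^{(l)}+b_d^{(l)}\big).$$

Layers are numbered from the latent. We use the following assumptions from [1].

- **(A1)** The activation $\sigma$ is non-expansive.
- **(A2)** $w_t^{(l)}=D_{\tau_l}w_s^{(l)}$, where $\tau_l$ is odd and $C^1$ with $|\nabla\tau_l|_\infty\le\varepsilon<1/5$. The target biases make all pre-activations agree across domains at $h=0$.
- **(A3)** $\|w_s^{(l)}\|_1\le1$ for all $l$.

It follows that $\|w_t^{(l)}\|_1\le2$ and that the first bias $b$ is common to both domains. We abbreviate

$$w=w_s^{(1)},\qquad v=w_t^{(1)},\qquad f=w_s^{(2)}.$$

Let $r$ bound the sum of the filter radii in either generator, for all $\varepsilon$.

### 2.1 A Toy Case with Exact Invariance

Suppose $\sigma$ is the identity and the filters are nonzero. After subtracting the common baseline, the two images are $h*k_s$ and $h*k_t$ for some filters $k_s,k_t$. Give the source branch the atom $k_t$ and the target branch the atom $k_s$. Both output $h*k_s*k_t$, which determines $h$. This is the cross-relation of blind channel identification [4].

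The same construction handles a one-layer leaky ReLU generator, after inverting the activation. A general obstruction therefore needs both a nonlinearity and a second layer.

### 2.2 Arbitrary Branches

Images are functions of the form constant plus $L^2$. A *pair of radius* $R\in[1,\infty]$ consists of two maps $\Phi_s,\Phi_t$ from images to a normed space. Both depend only on the restriction of the image to $B_R$, where $B_\infty=\mathbb R^2$, and

$$\|\Phi_s(X)-\Phi_s(X')\|\le\|X-X'\|_{L^2(B_R)}.\tag{2}$$

Condition (2) fixes the scale of the features: any Lipschitz extractor satisfies it after rescaling. No regularity is required of $\Phi_t$, and the pair may depend on both generators.

We regard two CNNs as a pair by reading their outputs in $L^1(\Omega)$, where $\Omega$ is the centered unit square. The feature networks of [1] then satisfy (2), by Young's inequality and Cauchy–Schwarz.

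Write $F_d=\Phi_d\circ G_d$ and define

$$\Delta(M)=\sup\big\{\|F_s(h)-F_t(h)\|:\ \|h\|_1+\|\nabla h\|_1\le M\big\},$$

$$\operatorname{err}=\sup_{M>0}\frac{\Delta(M)}M,\qquad \operatorname{con}(h)=\|F_s(h)-F_s(0)\|.$$

The *contrast* $\operatorname{con}(h)$ measures how well the features distinguish $h$ from the empty scene. Theorem 1 of [1] gives $\operatorname{err}=O(\varepsilon)$ for the pairs constructed there.

## 3 Provable Limits of Invariance

We fix the source generator and let $\varepsilon>0$ vary. We assume that $\tau_1/\varepsilon$ converges in $C^1_{\rm loc}$ to a field $\tau$ as $\varepsilon\to0$. Examples are $\tau_1=\varepsilon\tau$ and rotation by the angle $\varepsilon$. Proofs are deferred to the appendices.

**Generic filters.** For $\zeta\in\mathbb C^2$, with the bilinear dot product, put

$$W(\zeta)=\int e^{-\zeta\cdot z}dw(z),\qquad \dot W(\zeta)=\int\big(\operatorname{div}\tau(z)-\zeta\cdot\tau(z)\big)e^{-\zeta\cdot z}dw(z).$$

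The function $\dot W$ is the first variation of $W$ under the deformation.

- **(A4)** At some $\zeta_0\in\mathbb C^2$, we have $W=0$, $\dot W\ne0$, and $\operatorname{Im}(\partial_1W\,\overline{\partial_2W})\ne0$.

Thus the deformation moves the complex zero curve of $W$ at a point where its tangent is not a real direction. The filter need not vanish at any real frequency.

**Proposition 1.** *(i) If $\tau\not\equiv0$ on $B_\ell$, then (A4) holds for an open dense set of $w\in L^1(B_\ell)$.*

*(ii) For rotations, (A4) holds for $w=\sum p_{jk}\delta_{(j,k)}$ whenever $\sum p_{jk}x^jy^k$ has a non-repeated irreducible factor over $\mathbb C$ whose exponent vectors are not collinear. This covers almost every $n\times n$ stencil with $n\ge2$.*

**Nonlinear generators.** Our last assumption excludes the toy cases.

- **(A5)** $L\ge2$, and $f$ is not a multiple of a point mass. There are slopes $\alpha_\pm$ such that $\sigma(x+p)-\sigma(x)\to\alpha_\pm p$ as $x\to\pm\infty$, for every $p$. Either $\alpha_+\ne\alpha_-$, or both slopes are zero.

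The condition on $\sigma$ covers ReLU, ELU, softplus, sigmoid, tanh, the absolute value, and leaky ReLU $\max(x,\alpha x)$ with $0<\alpha<1$.

**Theorem 1.** *Under (A1)–(A5), there is $\varepsilon_0>0$ with the following property. For every finite $R\ge1$, latent $h$, and $\kappa\in(0,1)$, there is $M$ such that*

$$\operatorname{con}(h)\le\kappa+\frac{M\,\Delta(M)}{\varepsilon}\tag{3}$$

*for all $0<\varepsilon<\varepsilon_0$ and all pairs of radius $R$.*

*If, in addition, $\sigma$ is a leaky ReLU and $w$ has finitely many taps, one may take $M=(e^R/\kappa)^C$, with $C$ independent of $R$, $\kappa$ and $\varepsilon$.*

The radius $M$ does not depend on $\varepsilon$. The theorem therefore tests alignment only on a fixed bounded set of latents as the shift becomes small.

The proof has three steps. First, some waves in the latent are invisible in the source image, and nearby waves are invisible in the target image. Alternating between them $O(1/\varepsilon)$ times adds a large *mask* to the first pre-activation. Second, the sign of the mask selects the slope of $\sigma$ at each point. A wave annihilated by the second filter can then be inserted with that sign pattern. Third, masks with phase singularities supply enough sign patterns to approximate any signal.

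For ReLU, the masks can be cut off inside an inactive ring, which removes the dependence on $R$.

**Theorem 2.** *Assume (A1)–(A4), with $L\ge1$, $\sigma=\mathrm{ReLU}$ and $b\le0$. For every latent $h$ and $\kappa\in(0,1)$, there are $M$ and $\varepsilon_1>0$ such that (3) holds for all $0<\varepsilon<\varepsilon_1$ and all pairs of any radius, including $R=\infty$.*

**Invariance by stacking.** A filter has a *dominant center* if it equals $c(\delta_0-\nu)$ with $c\ne0$ and $\|\nu\|_1<1$.

**Theorem 3.** *Assume (A1)–(A3). Let $\sigma$ be a leaky ReLU, and let every source filter have a dominant center. There are $q<1$ and $c_*>0$ such that, for all sufficiently small $\varepsilon$ and all $n\ge1$, some pair of CNNs satisfies*

$$\|F_d(h)-c_*h\|_{L^1(\Omega)}\le2^Lq^n\|h\|_1\qquad\text{for all }h\text{ and }d\in\{s,t\}.$$

*The CNNs have $O(nL)$ layers, two channels, linear or leaky ReLU activations, and at most three atoms per layer, supported in $B_r$. They share all coefficients and biases.*

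**Corollary 1.**

*(a) In Theorem 1, a pair of finite radius with $F_s=F_t$ has constant features. If $\Phi_t$ is continuous on $L^2(B_R)$, it suffices that $F_s=F_t$ almost surely for a random latent whose law has full support in $C(B_{R+r})$.*

*(b) In Theorems 1 and 2, $\operatorname{con}(h)\ge2\kappa$ implies $\operatorname{err}\ge\kappa\varepsilon/M^2$.*

*(c) Assume the hypotheses of Theorem 3 and of the second part of Theorem 1. Fix a latent $h$ that is not identically zero on $\Omega$, and a sufficiently small $\kappa>0$. Consider pairs of CNNs with filters supported in $B_r$ and $\operatorname{con}(h)\ge2\kappa$. For small $\varepsilon$ and $0<t\le\varepsilon^2$, the least depth attaining $\operatorname{err}\le t$ is $\Theta(\log(1/t))$, uniformly in $\varepsilon$. Atom branching attains this order.*

## 4 Examples

**An invertible generator.** Take $L=2$, leaky ReLU, a small rotation, and both source filters equal to

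$$\tfrac16\big(4\delta_{(0,0)}+\delta_{(1,0)}+\delta_{(0,1)}\big).$$

The polynomial $4+x+y$ satisfies Proposition 1(ii), and the center is dominant. After centering, both generators are bi-Lipschitz bijections of $L^2$, so neither loses information. Nevertheless, every exactly invariant pair of finite radius collapses. By Corollary 1(c), fully separate branches of unlimited width save at most a constant factor in depth over atom branching.

**Small latents.** The bounds concern all latents in a sufficiently large ball, and some such condition is necessary. Suppose a leaky ReLU generator has a bounded first filter and positive pre-activations at $h=0$. Both generators are then affine on a small ball of latents, where Section 2.1 gives exact invariance.

**A redundant channel.** The lower bounds do not extend to every multi-channel generator. With ReLU and $f\ge0$, the two outputs $X_\pm=\sigma(\sigma(\pm h*w)*f)$ satisfy $X_+-X_-=h*w*f$. Section 2.1 applies again.

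## 5 Related Work

The model, atom branching, and the $O(\varepsilon)$ upper bound come from [1]. Related deformation estimates [5, 6], including recent sharp thresholds [7], concern a fixed representation of a warped input. They do not limit what two jointly designed extractors can achieve.

The closest geometric obstruction is due to Jansson et al. [8]. They show that spatially transforming CNN feature maps cannot undo an affine image transformation unless the features are already invariant. Our shift acts on generator filters, and we allow arbitrary corrections, including nonlinear mixing of channels. Other limitations of invariant learning arise from differing label distributions [9], lack of overlap or non-invertible representations [10], and differing noise precision [11]. Theorem 1 involves neither labels nor noise, and applies to invertible generators.

Functions computable from each of two views are the subject of Gács–Körner common information [12]; see [13] for a recent account. We borrow the principle that such a function is constant along chains of indistinguishable inputs. Our contribution is to construct these chains for convolutional generators, with control of their length and norm. Multi-view identifiability results such as [14] use invertible mixing maps and unrestricted encoders. The first example in Section 4 shows that invertibility alone does not give exactly matching, nonconstant local features.

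Several tools are classical: exponential solutions of convolution equations [15], phase singularities of waves [16], spiral phase kernels [17], and Maurey's sampling argument as used in [18]. Theorem 3 unrolls a Neumann series and is included to match the lower bound. Logarithmic-depth CNN constructions also appear in sparse coding [19].

## 6 Conclusion

For generic single-channel generators satisfying (A5) and small deformations, exact invariance of local Lipschitz features forces collapse. At fixed receptive field, Lipschitz constant and contrast, the linear rate of [1] is optimal over all pairs of extractors. Additional layers improve it exponentially for the leaky ReLU generators of Corollary 1(c). They cannot improve its order for the ReLU generators of Theorem 2. We have not classified multi-channel generators or obtained quantitative average-case bounds.

## A Adding a Single Mask

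Constants $C$ may depend on the source generator, the family of deformations, and the fixed latent $h$ of the theorem being proved. We write $C_R$ for a bound of the form $e^{CR}$. Both may change from line to line. Neither depends on $\varepsilon$ or on the pair.

Put $K=B_{R+r}$ and $K'=B_{R+r+1}$. For finite $R$, both $F_d$ depend only on the latent in $K$, so they extend to all smooth functions $g$. Multiplying by a cutoff that equals one on $K$ and is supported in $K'$ gives

$$\|F_s(g)-F_t(g)\|\le\Delta\big(C_R\|g\|_{C^1(K')}\big).\tag{A.1}$$

Let $\mathcal F(y)$ be the result of passing $\sigma(y+b)$ through the remaining source layers and then through $\Phi_s$. Thus $F_s(g)=\mathcal F(g*w)$. If $m*f=0$, then Young's inequality, (A1), (A3) and (2) give

$$\|\mathcal F(y')-\mathcal F(y)\|\le\|\sigma(y'+b)-\sigma(y+b)-m\|_{L^2(K)}.\tag{A.2}$$

With $m=0$, this also holds for $L=1$ and for $R=\infty$. In particular, $\mathcal F$ is non-expansive on $L^2(K)$.

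Let $V(\zeta)=\int e^{-\zeta\cdot z}dv(z)$ and $\eta_0=(\partial_2W,-\partial_1W)(\zeta_0)$. We record two facts.

*Fact 1.* There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, there are $\zeta_\varepsilon,\eta_\varepsilon\in\mathbb C^2$ with

$$V(\zeta_\varepsilon)=\eta_\varepsilon\cdot\nabla V(\zeta_\varepsilon)=0,\qquad |\zeta_\varepsilon-\zeta_0|+|\eta_\varepsilon-\eta_0|\le C\varepsilon,$$

$$|W(\zeta_\varepsilon)|\ge\varepsilon/C,\qquad |\eta_\varepsilon\cdot\nabla W(\zeta_\varepsilon)|\le C\varepsilon.$$

Moreover, $u\mapsto\eta_\varepsilon\cdot u$ is a real-linear isomorphism $\mathbb R^2\to\mathbb C$. It and its inverse have norm at most $C$.

To see this, note that uniformly on compact sets,

$$\rho_1^{-1}(z)=z+\varepsilon\tau(z)+o(\varepsilon),\qquad \det\nabla\rho_1^{-1}(z)=1+\varepsilon\operatorname{div}\tau(z)+o(\varepsilon).$$

By (1), $V=W+\varepsilon\dot W+o(\varepsilon)$ locally uniformly. Cauchy's estimates give $\nabla V=\nabla W+O(\varepsilon)$.

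By (A4), $\partial_2W(\zeta_0)\ne0$. Rouché's theorem in the second variable gives a zero $\zeta_\varepsilon$ of $V$ within $C\varepsilon$ of $\zeta_0$. Take $\eta_\varepsilon=(\partial_2V,-\partial_1V)(\zeta_\varepsilon)$. Then

$$W(\zeta_\varepsilon)=-\varepsilon\dot W(\zeta_0)+o(\varepsilon),\qquad \eta_\varepsilon\cdot\nabla W(\zeta_\varepsilon)=\eta_\varepsilon\cdot\nabla(W-V)(\zeta_\varepsilon)=O(\varepsilon).$$

The last condition in (A4) says that $u\mapsto\eta_0\cdot u$ is invertible. This persists uniformly for small $\varepsilon$.

*Fact 2.* For $\eta,\zeta\in\mathbb C^2$ and $a\in\mathbb C$, direct integration gives

$$\big[(\eta\cdot u-a)e^{\zeta\cdot u}\big]*w=\big[(\eta\cdot u-a)W(\zeta)+\eta\cdot\nabla W(\zeta)\big]e^{\zeta\cdot u}.$$

The same identity holds for $v$ and $V$.

For $c,a\in\mathbb C$, define the *mask*

$$n_{c,a}(u)=\operatorname{Re}\big[c(\eta_\varepsilon\cdot u-a)e^{\zeta_\varepsilon\cdot u}\big].$$

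**Lemma 1.** *For finite $R$, $0<\varepsilon<\varepsilon_0$, and every smooth $g$,*

$$\|\mathcal F(g*w+n_{c,a})-\mathcal F(g*w)\|\le\frac4\varepsilon\,\Delta\Big(C_R\big(\|g\|_{C^1(K')}+|c|(1+|a|)\big)\Big).$$

*Proof.* Put $c'=c/W(\zeta_\varepsilon)$ and $a'=a+\eta_\varepsilon\cdot\nabla W(\zeta_\varepsilon)/W(\zeta_\varepsilon)$. Define

$$g_t=\operatorname{Re}\big[c'(\eta_\varepsilon\cdot u-a')e^{\zeta_\varepsilon\cdot u}\big],\qquad g_s=\operatorname{Re}\big[c'(\eta_0\cdot u-a')e^{\zeta_0\cdot u}\big].$$

The two facts give

$$g_t*v=0,\qquad g_s*w=0,\qquad g_t*w=n_{c,a}.$$

Also $|c'|\le C|c|/\varepsilon$ and $|a'|\le|a|+C$. The parameters $(\zeta,\eta)$ of the two waves differ by $O(\varepsilon)$, so

$$\varepsilon\|g_t\|_{C^1(K')}+\|g_t-g_s\|_{C^1(K')}\le C_R|c|(1+|a|).\tag{A.3}$$

Let $J=\lceil1/\varepsilon\rceil$ and form the chain

$$g_j=g+\frac jJ(g_t-g_s),\qquad g_j'=g_j+\frac1Jg_t.\tag{A.4}$$

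The latents $g_j$ and $g_j'$ have the same target image. The latents $g_j'$ and $g_{j+1}$ have the same source image. Hence

$$\|F_s(g_{j+1})-F_s(g_j)\|\le\|F_s(g_j')-F_t(g_j')\|+\|F_t(g_j)-F_s(g_j)\|.\tag{A.5}$$

Bound both terms by (A.1) and (A.3), sum over $0\le j<J$, and use $J\le2/\varepsilon$. ∎

## B From Masks to Arbitrary Signals

**Lemma 2.** *Fix $y_*\in C_c^\infty(\mathbb R^2)$ and $\omega\in\mathbb C^2$, and let constants depend on them. For finite $R$, $0<\varepsilon<\varepsilon_0$ and every integer $N\ge1$, there are functions*

$$m_j=\operatorname{Re}(\gamma_je^{\omega\cdot u}),\qquad n_j=n_{c_j,a_j}\qquad(1\le j\le N),$$

*with $|\gamma_j|\le C/N$, $|c_j|=1$ and $|a_j|\le N$, such that*

$$\Big\|y_*-\sum_{j=1}^Nm_j\operatorname{sgn}n_j\Big\|_{L^2(K)}\le C_RN^{-1/2}.$$

*Moreover, the set $Z=\{u\in K:\min_j|n_j(u)|\le N^{-2}\}$ has area at most $C_R/N$.*

*Proof.* Use the complex coordinate $z=\eta_\varepsilon\cdot u$, and put

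$$\xi=\operatorname{Im}\zeta_\varepsilon,\qquad \varphi(z)=y_*(u)e^{-\omega\cdot u-i\xi\cdot u}.$$

By Fact 1, the support and the $C^3$ norm of $\varphi$ are bounded uniformly in $\varepsilon$.

We use two standard facts about the planar half-Laplacian $\mathcal H$, whose Fourier multiplier is the modulus of the frequency. For $\phi\in C_c^\infty$,

$$\mathcal H\phi(z)=\frac1{4\pi}\int_{\mathbb C}\frac{2\phi(z)-\phi(z+a)-\phi(z-a)}{|a|^3}\,da,\qquad \frac1{2\pi|z|}*\mathcal H\phi=\phi,$$

where $da$ is area measure [20, §3; 21, Ch. V]. The first formula shows that $|\mathcal H\phi(z)|\le C(1+|z|)^{-3}$, with $C$ controlled by the support and $C^2$ norm of $\phi$.

Let $\gamma=\pi^{-1}\mathcal H\partial_z\varphi$, where $\partial_z$ is the Wirtinger derivative. Then $|\gamma(a)|\le C(1+|a|)^{-3}$. Since $\partial_z(z/|z|)=1/(2|z|)$ in the sense of distributions, integration by parts gives

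$$\varphi(z)=\int_{\mathbb C}\frac{z-a}{|z-a|}\,\gamma(a)\,da.$$

Next, $\int_0^{2\pi}e^{-i\theta}\operatorname{sgn}\cos\theta\,d\theta=4$. For $z\ne a$, shifting $\theta$ gives

$$\frac{z-a}{|z-a|}\,e^{i\xi\cdot u}=\frac14\int_0^{2\pi}e^{-i\theta}\operatorname{sgn}n_{e^{i\theta},a}(u)\,d\theta.$$

Combining these identities and taking real parts yields the exact expansion

$$y_*(u)=\frac14\int_{\mathbb C}\int_0^{2\pi}\operatorname{Re}\big(\gamma(a)e^{-i\theta}e^{\omega\cdot u}\big)\operatorname{sgn}n_{e^{i\theta},a}(u)\,d\theta\,da.\tag{B.1}$$

The region $|a|>N$ contributes at most $C_R/N$ on $K$.

Independently sample $\theta_j$ uniformly from $[0,2\pi]$ and $a_j$ from the density $\mu(a)\propto(1+|a|)^{-3}\mathbf1_{|a|\le N}$. Set

$$c_j=e^{i\theta_j},\qquad \gamma_j=\frac{\pi\,\gamma(a_j)e^{-i\theta_j}}{2N\mu(a_j)}.$$

Then $|\gamma_j|\le C/N$. The mean of $\sum_jm_j\operatorname{sgn}n_j$ is the part of (B.1) with $|a|\le N$, and its variance at each point of $K$ is at most $C_R/N$. The expected squared $L^2(K)$ error is therefore at most $C_R/N$.

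Finally, $\mathbb P(|\cos\theta|\le x)\le x$ for $x\ge0$. Conditionally on $a_j$, for $u\in K$,

$$\mathbb P\big(|n_j(u)|\le N^{-2}\big)\le\frac{C_RN^{-2}}{|\eta_\varepsilon\cdot u-a_j|}.$$

The integral of $|\eta_\varepsilon\cdot u-a|^{-1}$ over $K$ is at most $CR$, uniformly in $a$. Summing over $j$ gives $\mathbb E|Z|\le C_R/N$. By Markov's inequality, some sample makes both the squared error and $|Z|$ at most three times their respective bounds. ∎

### Proof of Theorem 1

We also use an elementary approximation result, Lemma 3, proved at the end of this appendix.

*A wave annihilated by the second filter.* The entire function $\int e^{-\zeta\cdot z}df(z)$ has a zero $\omega$. Otherwise it equals $e^{Q}$, where $Q$ is entire and $\operatorname{Re}Q\le C(1+|\zeta|)$. The Borel–Carathéodory inequality makes $Q$ affine. Boundedness of $e^Q$ on $i\mathbb R^2$ makes the linear coefficients of $Q$ real. Then $f$ is a multiple of a point mass, contrary to (A5).

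Apply Lemma 2 with this $\omega$ and $y_*=h*w$. Every $m_j$ satisfies $m_j*f=0$. Extend the list to $2N$ terms by setting $(m_{N+j},n_{N+j})=(-m_j,-n_j)$.

*A path of pre-activations.* Choose $\beta_\pm$ with

$$\beta_+-\beta_-=1,\qquad \alpha_+\beta_+=\alpha_-\beta_-=:\lambda.$$

If the slopes differ, take $\beta_\pm=\alpha_\mp/(\alpha_--\alpha_+)$. If both vanish, take $\beta_+=1$ and $\beta_-=0$.

Fix a smooth function $\beta$ equal to $\beta_+$ on $[1,\infty)$ and to $\beta_-$ on $(-\infty,-1]$. Put

$$p_j=m_j\,\beta(N^2n_j),\qquad y_0=0,\qquad y_j=p_1+\dots+p_j.$$

Since $|\nabla n_j|\le C_RN$ on $K'$, we have there

$$|p_j|\le C_R/N,\qquad |y_j|\le C_R,\qquad |\nabla y_j|\le C_RN^3.\tag{B.2}$$

On $K\setminus Z$, we have $p_j+p_{N+j}=m_j\operatorname{sgn}n_j$ for $j\le N$. Lemma 2 and (B.2) therefore give

$$\|y_{2N}-y_*\|_{L^2(K)}\le C_RN^{-1/2}.\tag{B.3}$$

*One step under a mask.* Let $A>0$ and $x=y_{j-1}+b+An_j$. On $K\setminus Z$, we have $|x|\ge AN^{-2}-C_R$, and $x$ has the sign of $n_j$ when $A$ is large. On this set, $\alpha_\pm p_j=\lambda m_j$, where $\pm$ is the sign of $n_j$.

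The convergence in (A5) is uniform for bounded $p$, because $\sigma$ is non-expansive. Hence some $A=A(R,N)$, independent of $\varepsilon$, gives

$$|\sigma(x+p_j)-\sigma(x)-\lambda m_j|\le N^{-2}\quad\text{on }K\setminus Z$$

for all $j$. On $Z$, the left side is at most $C_R/N$. By (A.2) and the bound on $|Z|$,

$$\|\mathcal F(y_j+An_j)-\mathcal F(y_{j-1}+An_j)\|\le C_RN^{-3/2}.\tag{B.4}$$

*Adding and removing the mask.* By (B.2) and Lemma 3(ii), there are smooth $h_i$ with

$$\|h_i*w-y_i\|_{L^2(K)}\le N^{-2},\qquad \|h_i\|_{C^1(K')}\le H_0,$$

where $H_0=H_0(R,N)$ is independent of $\varepsilon$. Apply Lemma 1 with $g=h_i$, and use that $\mathcal F$ is non-expansive. For $i\in\{j-1,j\}$,

$$\|\mathcal F(y_i+An_j)-\mathcal F(y_i)\|\le2N^{-2}+\frac4\varepsilon\Delta(M_1),\qquad M_1=C_R(H_0+AN).\tag{B.5}$$

*Summation.* Pass from $y_{j-1}$ to $y_j$ by adding the mask, applying (B.4), and removing the mask. Summing over $j\le2N$ and using (B.3), we obtain

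$$\operatorname{con}(h)=\|\mathcal F(y_*)-\mathcal F(0)\|\le C_RN^{-1/2}+\frac{16N}\varepsilon\Delta(M_1).$$

Choose $N=\lceil(C_R/\kappa)^2\rceil$ and $M=\max(16N,M_1)$. This proves (3).

For leaky ReLU, $A=C_RN^2$ suffices, since $x$ and $x+p_j$ then lie in the same linear piece on $K\setminus Z$. If $w$ has finitely many taps, Lemma 3(iii) allows $H_0=C_RN^3$. Thus $M\le C_RN^3\le(e^R/\kappa)^C$. ∎

### Proof of Theorem 2

Every pair is also a pair of radius $\infty$, so take $R=\infty$. Let $y_*=h*w$ be supported in $B_\ell$.

*Three masks.* At each $u$, at least one of the numbers $\cos(\operatorname{Im}\zeta_0\cdot u+2\pi k/3)$, $k=1,2,3$, is at most $-1/2$. Choose a smooth nonnegative partition of unity $\phi_1,\phi_2,\phi_3$ on $B_\ell$ such that the $k$th cosine is at most $-1/4$ on $\operatorname{supp}\phi_k$. For a fixed large $A$ and all small $\varepsilon$,

$$n_k:=A\operatorname{Re}\big(e^{2\pi ik/3}e^{\zeta_\varepsilon\cdot u}\big)\le-\|y_*\|_\infty\quad\text{on }B_\ell\cap\operatorname{supp}\phi_k.\tag{B.6}$$

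Let $\chi$ be a smooth cutoff equal to one on $B_{\ell+2r+1}$ and supported in $B_{\ell+2r+2}$. Put $U=B_{\ell+r+1}$ and $S=B_{\ell+3r+2}\setminus U$. For each $k$, let $c'=Ae^{2\pi ik/3}/W(\zeta_\varepsilon)$ and

$$g_t=\chi\operatorname{Re}(c'e^{\zeta_\varepsilon\cdot u}),\qquad g_s=\chi\operatorname{Re}(c'e^{\zeta_0\cdot u}).$$

Outside the ring $S$,

$$g_t*v=0,\qquad g_s*w=0,\qquad g_t*w=\mathbf1_Un_k.\tag{B.7}$$

As in (A.3), the increments $g_j-g$ and $g_j'-g$ of the chain (A.4) have $C^1$ norm at most a constant $T_0$ independent of $\varepsilon$. They are supported in a fixed disk.

*An inactive ring.* Choose $\vartheta\in C_c^\infty$ with $\vartheta\ge0$, $\vartheta=1$ on $S$, and $\vartheta=0$ on $B_\ell$. Put $T=2T_0+2$ and

$$y_k=(\phi_1+\dots+\phi_k)y_*-T\vartheta\qquad(0\le k\le3).$$

Since $b\le0$, the term $-T\vartheta$ does not affect the ReLU output. Hence $\mathcal F(y_0)=F_s(0)$ and $\mathcal F(y_3)=F_s(h)$.

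By (B.6), wherever $y_k$ and $y_{k-1}$ differ, both become nonpositive after adding $n_k$. Therefore

$$\mathcal F(y_k+\mathbf1_Un_k)=\mathcal F(y_{k-1}+\mathbf1_Un_k).\tag{B.8}$$

By Lemma 3(i), choose latents $h_0,\dots,h_3$, independent of $\varepsilon$, with

$$\|h_i*w-y_i\|_2\le\kappa/12,\qquad \|h_i*w-y_i\|_\infty\le1.$$

For small $\varepsilon$, (1) also gives $\|h_i*(v-w)\|_\infty\le1$.

*The chain.* Start (A.4) at $g=h_i$. On $S$, the first pre-activation of every latent in the chain is at most $-T+2+2T_0+b\le0$, in both domains. The first layer therefore outputs zero on $S$. Together with (B.7), this shows that the image equalities used in (A.5) hold on the whole plane.

At the end of the chain, the first source layer outputs $\sigma(h_i*w+\mathbf1_Un_k+b)$. All latents in these chains have $\|\cdot\|_1+\|\nabla\cdot\|_1\le M$ for some fixed $M\ge24$. Summing (A.5) and using the approximation of $y_i$ gives

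$$\|\mathcal F(y_i+\mathbf1_Un_k)-\mathcal F(y_i)\|\le\frac\kappa6+\frac4\varepsilon\Delta(M).$$

Apply this with $i\in\{k-1,k\}$ for $k=1,2,3$, and use (B.8). We obtain $\operatorname{con}(h)\le\kappa+24\Delta(M)/\varepsilon$, which implies (3). ∎

**Lemma 3.** *Let $w\ne0$ be a filter, and let $R$ be finite.*

*(i) Every $y\in C_c^\infty$ is a limit of functions $g*w$ with $g\in C_c^\infty$, simultaneously in $L^2(\mathbb R^2)$ and $L^\infty(\mathbb R^2)$.*

*(ii) For $Y,t>0$ there is $H_0$ such that every smooth $y$ with $\|y\|_{C^1(K')}\le Y$ admits a smooth $g$ with $\|g*w-y\|_{L^2(K)}\le t$ and $\|g\|_{C^1(K')}\le H_0$.*

*(iii) If $w$ has finitely many taps, (ii) holds with $t=0$ and $H_0=C_RY$.*

*Proof.* (i) The Fourier transform $\hat w$ is bounded, real analytic and not identically zero, so it is nonzero almost everywhere. Convolution with $w$ is therefore a bounded operator on the Sobolev space $H^2(\mathbb R^2)$ with injective adjoint. Its range is dense, and so is the image of $C_c^\infty$. Finally, $H^2(\mathbb R^2)$ embeds in $L^2\cap L^\infty$.

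(ii) Let $\chi$ be a cutoff equal to one on $K$ and supported in $K'$, with $\|\chi\|_{C^1}\le C$. By Arzelà–Ascoli, the functions $\chi y$ form a precompact subset of $L^2$. By (i), this set has a finite $t$-net of functions $g*w$. Let $H_0$ be the largest $C^1$ norm of these finitely many $g$.

(iii) Choose a unit vector $e$ such that one tap $z_0$ uniquely minimizes $e\cdot z$. Write $w=c\,\delta_{z_0}*(\delta_0-\nu)$, where $\nu$ is supported in $\{e\cdot z\ge a\}$ for some $a>0$. The measure

$$\mathcal E=c^{-1}\delta_{-z_0}*\sum_{k\ge0}\nu^{*k}$$

is locally finite and satisfies $\mathcal E*w=\delta_0$. Only terms with $k\le CR$ meet $B_{2(R+r+1)}$, so $\mathcal E$ has total variation at most $C_R$ there. Take $g=(\chi y)*\mathcal E$. ∎

## C Stacking Branched Layers

*Proof of Theorem 3.* Each deformation fixes the origin and has Jacobian $1+O(\varepsilon)$. For small $\varepsilon$, we may therefore write

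$$w_d^{(l)}=c_{l,d}(\delta_0-\nu_{l,d}),\qquad |c_{l,d}|\ge c_0,\qquad \|\nu_{l,d}\|_1\le q<1,$$

with $c_0\in(0,1]$ and $q$ independent of $\varepsilon$.

Let $a_l$ be the pre-activation of layer $l$ at $h=0$, and put $\sigma_l(x)=\sigma(x+a_l)-\sigma(a_l)$. By (A2), these functions are common to both domains. After subtracting their baselines, the generator activations satisfy

$$\bar x^{(l)}=\sigma_l\big(\bar x^{(l-1)}*w_d^{(l)}\big),\qquad \|\bar x^{(l)}\|_1\le2^l\|h\|_1.$$

Define the block

$$T_{l,d}(x)=\sigma_l^{-1}(x)*c_{l,d}^{-1}\sum_{k=0}^{n-1}\nu_{l,d}^{*k}.$$

It is Lipschitz on $L^1$ and on $L^2$ with constant $\Lambda=1/(\alpha c_0(1-q))\ge1$. The geometric sum telescopes, so

$$T_{l,d}(\bar x^{(l)})=\bar x^{(l-1)}-\bar x^{(l-1)}*\nu_{l,d}^{*n}.$$

Set $c_*=\Lambda^{-L}$ and

$$\Phi_d(X)=c_*\,(T_{1,d}\circ\dots\circ T_{L,d})(X-G_d0)\big|_\Omega.$$

These maps have finite radius and satisfy (2). Adding the errors of the blocks gives

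$$\|F_d(h)-c_*h\|_{L^1(\Omega)}\le\Lambda^{-L}\sum_{l=1}^L\Lambda^{l-1}q^n2^{l-1}\|h\|_1\le2^Lq^n\|h\|_1.$$

It remains to implement the blocks. Since $\sigma^{-1}(x)=-\alpha^{-1}\sigma(-x)$, the map $\sigma_l^{-1}$ needs only shared coefficients, shared biases and the atom $\delta_0$. Keep its output $x$ in one channel. In the other, run $n$ linear layers

$$z_0=0,\qquad z_{k+1}=c_{l,d}^{-1}x+\nu_{l,d}*z_k.$$

These layers use the atoms $\delta_0$, $c_{l,d}^{-1}\delta_0$ and $\nu_{l,d}$, with shared coefficients in $\{0,1\}$. ∎

*Proof of Corollary 1.* (a) If $\Delta\equiv0$, then (3) gives $\operatorname{con}(h)\le\kappa$ for every $h$ and $\kappa$. For the second assertion, both $F_d$ are continuous on $C(B_{R+r})$. Their equality set is closed and has probability one, so it is the whole space.

(b) Substitute $\Delta(M)\le M\operatorname{err}$ into (3).

(c) A pair of depth $D$ has radius at most $R=1+rD$. If $\operatorname{err}\le t\le\varepsilon^2$, then (b) gives

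$$\kappa\le(e^R/\kappa)^{2C}\,t/\varepsilon\le(e^R/\kappa)^{2C}\sqrt t.$$

For small $\varepsilon$, this implies $D=\Omega(\log(1/t))$.

Conversely, the pair in Theorem 3 satisfies

$$\operatorname{err}\le2^{L+1}q^n,\qquad \operatorname{con}(h)\ge c_*\|h\|_{L^1(\Omega)}-2^Lq^n\|h\|_1.$$

For $\kappa\le c_*\|h\|_{L^1(\Omega)}/4$, some $n=O(\log(1/t))$ meets both requirements. ∎

## D Genericity of the Filter Condition

*Proof of Proposition 1.* (i) The functions $W$ and $\dot W$ depend continuously on $w$, locally uniformly in $\zeta$. The Rouché argument in Fact 1 shows that (A4) is an open condition.

For density, choose a unit vector $e$ with $e\cdot\tau\not\equiv0$ on $B_\ell$. For all but at most one $t>0$, this function is not a multiple of $\sin(2te\cdot z)$. For such $t$, put $\xi=te$ and

$$\mathcal V=\{w\in L^1(B_\ell):W(i\xi)=0\}.$$

The distance from a given $w$ to $\mathcal V$ tends to zero as $t\to\infty$. Indeed, fix a real $\phi\in L^1(B_\ell)$ with integral one. The transform of $\operatorname{Re}(ce^{i\xi\cdot z})\phi(z)$ at $i\xi$ is $(c+\bar c\,\hat\phi(2\xi))/2$. By the Riemann–Lebesgue lemma, it can be made equal to $W(i\xi)$ with $c\to0$.

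The six functions $\cos(\xi\cdot z)$, $\sin(\xi\cdot z)$, $z_j\cos(\xi\cdot z)$ and $z_j\sin(\xi\cdot z)$, $j=1,2$, are linearly independent on $B_\ell$. Hence $w\mapsto\nabla W(i\xi)$ maps $\mathcal V$ onto $\mathbb C^2$.

The functional $\dot W(i\xi)$ is also nonzero on $\mathcal V$. Otherwise its kernel function would be a complex linear combination of $e^{\pm i\xi\cdot z}$, so that

$$\operatorname{div}\tau-i\xi\cdot\tau=c_1+c_2e^{2i\xi\cdot z}\quad\text{on }B_\ell.$$

Taking odd parts contradicts the choice of $t$.

Thus $|\dot W|^2\operatorname{Im}(\partial_1W\,\overline{\partial_2W})$, evaluated at $i\xi$, is a nonzero real polynomial on $\mathcal V$. It is nonzero on a dense subset of $\mathcal V$, which proves density.

(ii) Write $W(\zeta)=P(e^{-\zeta_1},e^{-\zeta_2})$ and $P=QP_1$, where $Q$ is the given polynomial factor and $P_1$ is a Laurent polynomial. Choose a smooth point of $Q=0$ with $xyP_1\ne0$. Nearby on this curve,

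$$\nabla W=-P_1\cdot(xQ_x,yQ_y)\ne0.$$

Suppose $\operatorname{Im}(\partial_1W\,\overline{\partial_2W})$ vanishes on this piece of the curve. One of the two ratios of the components is then locally holomorphic and real, hence constant. So $a_1xQ_x+a_2yQ_y$ vanishes on an open piece of the curve, for some real $(a_1,a_2)\ne0$. By irreducibility and comparison of degrees, it equals $cQ$ for a constant $c$. Every exponent $(j,k)$ of $Q$ then satisfies $a_1j+a_2k=c$, a contradiction. Some zero $\zeta_0$ therefore satisfies the last condition of (A4).

For rotations, $\dot W=\pm(\zeta_2\partial_1W-\zeta_1\partial_2W)$. Replacing $\zeta_0$ by $\zeta_0+(0,2\pi i)$ preserves $W$ and $\nabla W$, and changes $\dot W$ by $\pm2\pi i\,\partial_1W\ne0$. At least one of these two points satisfies (A4).

Finally, consider polynomials of bidegree $(n-1,n-1)$ with $n\ge2$. Products of nonconstant factors of bidegrees $(j_1,k_1)$ and $(j_2,k_2)$ lie in a variety of codimension at least $j_1k_2+j_2k_1>0$. Almost every real $n\times n$ stencil therefore gives, up to a monomial, an irreducible polynomial with all coefficients nonzero. Its exponents are not collinear. ∎
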